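\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\mle}{{\hat\theta}}
\newcommand{\RR}{\mathbb R}
\newcommand{\Prob}{\mathrm P}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\artanh}{artanh}

\title{\bf Exact and fifth-order confidence distributions\\ by median bias correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent De Blasi and Schweder showed that, in continuous one-parameter exponential families, evaluating the log-likelihood ratio at the median of the maximum likelihood estimator gives intervals that are equal tailed with error $O(n^{-3/2})$. We determine the steep families in which the method does better. It is exact only in the normal location family, even if exactness is required for a single sample size and for arbitrarily short ranges of parameter values and levels. When a general deviance replaces the log-likelihood ratio, precisely two further exact cases appear, the harmonic and the hyperbola distributions. We then compute the leading error term. It vanishes identically for just two types of non-normal families: the Tweedie family with power $(117+9\sqrt{41})/32$, and a family on the real line that we construct. In both the error has exact order $n^{-5/2}$.
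\end{abstract}

\section{Introduction}\label{sec:1}

A two-sided confidence interval can be read as a pair of one-sided statements only if one knows how its error probability is split between the two sides. The confidence curve of \citet{Bir61} displays the intervals of all levels at once. It is called tail-symmetric when the split is even at every level, and it then defines a confidence distribution; see \citet{Sch16}. The probability transform of the log-likelihood ratio $w(\theta)$ is a confidence curve with exact coverage, but its two tails typically differ by a term of order $n^{-1/2}$. \citet{Sch07} proposed to transform $w(b(\theta))$ instead, with $b(\theta)$ the median of the maximum likelihood estimator $\mle$. \citet{DS18} proved that this median bias correction reduces the discrepancy to $O(n^{-3/2})$ in regular one-parameter exponential families. In their examples the corrected and the exact confidence distributions can hardly be told apart, and for the normal transformation model they suggest that the stated order may be conservative.

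In this paper we ask in which exponential families the correction is exact, and in which it is more accurate than third order. Questions of this kind have well-known answers for other likelihood methods. The renormalized saddlepoint approximation is exact for all $n$ only in the normal, gamma and inverse Gaussian families \citep{Dan80,BJ85}, and these are also the families in which the two-sided likelihood ratio test is uniformly most powerful unbiased \citep{BBL02}. For median bias correction the list is different. Among continuous steep families the error is zero for the normal, of order $n^{-5/2}$ for two exceptional types, and of order $n^{-3/2}$ for all others, apart from isolated parameter values. The characterization of the normal family needs only one sample size and, say, the levels between $94\%$ and $95\%$. It remains true if the median is replaced by any other function of $\theta$.

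The closest earlier work is that of \citet{BH26} on the \emph{uncorrected} likelihood ratio. They assume a positive $C^2$ density and equal tails at all levels and all parameter values. They deduce that $V^{2/3}$ is a quadratic polynomial, where $V$ is the variance function, together with an identity for the density, by which they exclude the inverse Gaussian and normal inverse Gaussian families. They conclude normality for power variance functions, or when the property holds for infinitely many $n$, and do not claim a general classification for fixed $n$. That classification is a short step from their results, and it is the case $b(\theta)=\theta$ of our Theorem \ref{thm:1}. The end of our proof borrows their comparison of densities. Their necessary conditions, however, come from an expansion at level zero and use that the median equals the mean. Here the centre is an unknown function and the levels may stay away from zero, so a different argument is needed. Ours rests on the functional transcendence theorem of \citet{Ax71}. For the asymptotic results we follow \citet{Dan80} in turning vanishing error terms into differential equations for $V$.

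Section \ref{sec:2} sets the notation and restates tail symmetry as a condition on the chords of a convex curve. Section \ref{sec:3} treats exact tail symmetry and Section \ref{sec:4} the order of the error. Section \ref{sec:5} discusses nuisance parameters and the normal transformation model. The proofs for Section \ref{sec:4}, with three lemmas, are in the Appendix.

\section{Deviance-based confidence curves}\label{sec:2}

Let $X_1,\dots,X_n$ be independent with Lebesgue density $\exp\{\eta x-\psi(\eta)\}h(x)$, where $\eta$ ranges over the interior of the natural parameter space. We assume that the support is an interval, with interior $J$, and call such a family \emph{continuous}. No smoothness of $h$ is assumed. The family is \emph{steep} if the mean $\theta=\psi'(\eta)$ ranges over all of $J$. Regular families, those with an open natural parameter space, are steep. The variance function $V(\theta)=\psi''(\eta)$, with its domain, determines the family.

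In a steep family $\mle$ is the sample mean. The function $I(x)=\sup_\eta\{\eta x-\psi(\eta)\}$ is real analytic on $J$, with $I'(\theta)=\eta$ and $I''=1/V$, and
\begin{equation}\label{eq:dev}
w(\theta)=nD(\mle,\theta),\qquad D(x,m)=2\{I(x)-I(m)-I'(m)(x-m)\}.
\end{equation}
We shall use several times that, in a continuous steep family,
\begin{equation}\label{eq:blow}
I(x)\to\infty\quad\text{as $x$ tends to a finite endpoint of $J$.}
\end{equation}
Indeed, at a left endpoint $a$ we have $\liminf_{x\to a}I(x)\ge\eta a-\psi(\eta)=-\log\int e^{\eta(x-a)}h(x)\,dx$, which tends to infinity as $\eta\to-\infty$. A right endpoint is treated in the same way.

Let $G(x;\theta)$ be the distribution function of $\mle$. For $x\in J$ it is continuous, strictly increasing in $x$ and strictly decreasing in $\theta$. The exact confidence distribution is $C(\theta)=1-G(\mle;\theta)$. Let $b(\theta)$ be the median of $\mle$, and $F^*(\cdot;\theta)$ the distribution function of $w(b(\theta))$ under $\theta$. The corrected curve of \citet{DS18} and the associated distribution are
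\begin{equation}\label{eq:cc}
cc^*(\theta)=F^*\big(w(b(\theta));\theta\big),\qquad
H^*(\theta)=\tfrac12\big\{1-\sign(\mle-b(\theta))\,cc^*(\theta)\big\}.
\end{equation}

In Section \ref{sec:3} we allow two generalizations of \eqref{eq:cc}. The function $b$ may be any map from the parameter space to $J$, which we call a \emph{centring}. Moreover $D$ may be generated through \eqref{eq:dev} by any real analytic $I$ on $J$ with $I''>0$, not necessarily related to $h$. We call such a $D$ a \emph{deviance}. This covers quasi-likelihoods and, as explained in Section \ref{sec:5}, profile likelihoods. For a general deviance steepness is not needed, and we index the family by $\eta$.

\begin{definition}\label{def:1}
The curve $cc^*$ is tail-symmetric at $(\theta,\alpha)$, $0<\alpha<1$, if
\[
\Prob\big(cc^*(\theta)>1-\alpha,\ \mle<b(\theta);\theta\big)
=\Prob\big(cc^*(\theta)>1-\alpha,\ \mle>b(\theta);\theta\big)=\alpha/2 .
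\]
\end{definition}

Tail symmetry at all $(\theta,\alpha)$ means that $H^*=C$. The event $\{cc^*(\theta)\le1-\alpha\}$ is a sublevel set of the strictly convex function $D(\cdot,b(\theta))$. Hence Definition \ref{def:1} holds if and only if this function takes the same value at the $\alpha/2$ quantile $x$ and the $1-\alpha/2$ quantile $y$ of $\mle$, that is,
\begin{equation}\label{eq:chord}
\beta(x,y):=\frac{I(y)-I(x)}{y-x}=I'(b(\theta)).
\end{equation}
Thus opposite quantiles must cut parallel chords from the graph of $I$. We put
\[
p=\beta(x,y)-I'(x),\qquad q=I'(y)-\beta(x,y),\qquad R(x,y)=\log(q/p).
\]
For $x<y$ both $p$ and $q$ are positive, and the partial derivatives of $\beta$ are $\beta_x=p/(y-x)$ and $\beta_y=q/(y-x)$. Finally, $t(x)$ denotes a primitive of $I''(x)^{1/3}$. This is the affine arc length of the graph \citep{Bla23}.

\section{Exact tail symmetry}\label{sec:3}

In this section the sample size is fixed. The first result concerns the log-likelihood ratio itself.

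\begin{theorem}\label{thm:1}
Consider a continuous steep exponential family, a sample size $n\ge1$ and any centring $b$, for instance the median of $\mle$. Suppose that the curve obtained from $w(b(\theta))$ is tail-symmetric on a nonempty open set of pairs $(\theta,\alpha)$. Then the family is normal with known variance.
\end{theorem}

The converse is clear, with $b(\theta)=\theta$. A discrete set of parameter values would not be enough. With $\phi$ the standard normal density and $h(x)=(2+\cos x)\phi(x)$, the law is symmetric whenever $\eta\in\pi\mathbb Z$, and there the curve is tail-symmetric at every level.

We deduce Theorem \ref{thm:1} from a result on general deviances.

\begin{lemma}\label{lem:1}
Let $X$ be one observation from a continuous exponential family. Suppose that, for some deviance and some centring, the curve obtained from $D(X,b(\eta))$ is tail-symmetric for all $(\eta,\alpha)$ in a nonempty open rectangle. Write $x,y$ for the corresponding quantiles. Then:
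\begin{itemize}
\item[(i)] $Q=(I'')^{-2/3}$ is a polynomial of degree at most two on $J$;
\item[(ii)] $b$ is strictly increasing on the given range of $\eta$, and $t(x)+t(y)=2t(b(\eta))$;
\item[(iii)] there are constants $c>0$ and $d$ such that, in a neighbourhood of each of these quantiles, $h(z)$ is almost everywhere a positive constant times $I''(z)^{1/3}\exp\{-cI(z)+dz\}$.
\end{itemize}
\end{lemma}

The proof uses the following case of \citet[Theorem 3]{Ax71}. \emph{Consider a field of characteristic zero with a derivation whose field of constants is $\mathcal C$. Let $u_1,\dots,u_k$ be linearly independent over $\mathbb Q$ modulo $\mathcal C$, and let $z_j\neq0$ satisfy $z_j'=u_j'z_j$. Then $\mathcal C(u_1,\dots,u_k,z_1,\dots,z_k)$ has transcendence degree at least $k+1$ over $\mathcal C$.}

\begin{proof}[Proof of Lemma \ref{lem:1}]
\emph{Step 1: a functional equation.} For fixed $\alpha$ both quantiles are continuous and strictly increasing in $\eta$. By \eqref{eq:chord} so is $I'(b(\eta))$; let $E$ be its inverse function. The continuous map $(\eta,\alpha)\mapsto(x,y)$ is injective, since $\eta=E(\beta(x,y))$, so its image $\Omega$ is open by invariance of domain. On $\Omega$,
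\[
G\big(x;E(\beta)\big)+G\big(y;E(\beta)\big)=1 .
\]
A level curve of $\beta$ is the graph of a function $y=g_\beta(x)$, analytic in $(\beta,x)$, with slope $-p/q$. Differentiating along these curves and using Fubini's theorem gives
\[
h(y)=h(x)\,(q/p)\,e^{-E(\beta)(y-x)}\quad\text{for almost every }(x,y)\in\Omega .
\]
Take any open rectangle $U\times W\subset\Omega$. As $U$ has positive probability, we can choose $x\in U$ with $0<h(x)<\infty$ for which the identity holds for almost every $y\in W$. So $h$ has a continuous positive version on $W$, and likewise on $U$. With $L=\log h$,
\begin{equation}\label{eq:fe}
L(y)-L(x)+E(\beta)(y-x)=R(x,y)\quad\text{on }U\times W .
\end{equation}

To see that $E$ and $L$ are smooth, put $y=g_\beta(x)$ in \eqref{eq:fe} and integrate against a smooth $\chi\ge0$ with small support in $U$:
\[
E(\beta)\int\{g_\beta(x)-x\}\chi(x)\,dx
=\int\big\{R(x,g_\beta(x))+L(x)-L(g_\beta(x))\big\}\chi(x)\,dx .
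\]
After the substitution $y=g_\beta(x)$ in the last term, all the integrals are $C^\infty$ in $\beta$, and the one on the left is positive. Hence $E$ is $C^\infty$, and by \eqref{eq:fe} so is $L$ on $U$ and on $W$.

\emph{Step 2: the variables in $R$ separate.} The operator $q^{-1}\partial_y-p^{-1}\partial_x$ annihilates $\beta$. Applied to \eqref{eq:fe}, it gives
\[
\frac{L'(y)+E(\beta)}q+\frac{L'(x)+E(\beta)}p=\frac{I''(y)}{q^2}-\frac{I''(x)}{p^2}.
\]
Solve for $E(\beta)$ and substitute in \eqref{eq:fe}:
\begin{equation}\label{eq:rat}
\log\frac qp=L(y)-L(x)+\frac{y-x}{p+q}\Big\{\frac pqI''(y)-\frac qpI''(x)-pL'(y)-qL'(x)\Big\}.
\end{equation}
For fixed $x$ this is a linear differential equation for $L(y)$, with analytic coefficients and a nonvanishing leading coefficient. So $L$ is analytic on $W$.

We work in the field of quotients of real analytic functions on $W$, with derivation $d/dy$ and constants $\RR$. Its subfield $\mathcal F=\RR(y,I,I',I'',L,L')$ has transcendence degree at most six. For every $x\in U$ the function $e^{R(x,\cdot)}=q/p$ belongs to $\mathcal F$, and by \eqref{eq:rat} so does $R(x,\cdot)$. By Ax's theorem the functions $R(x,\cdot)$, $x\in U$, span a $\mathbb Q$-vector space of dimension at most five modulo constants. Such a space is countable. For each $y\in W$ the continuous function $x\mapsto R_y(x,y)$ therefore takes countably many values on the interval $U$, and is constant. Thus $R_{xy}=0$ on $U\times W$.

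The formula
\[
\frac qp=\frac{\int_0^1v\,I''(x+v(y-x))\,dv}{\int_0^1(1-v)\,I''(x+v(y-x))\,dv}
\]
extends $R$ analytically to $J\times J$, with $R(x,x)=0$ and $R_y(x,x)=I'''(x)/\{3I''(x)\}$. Hence $R_{xy}=0$ on all of $J\times J$, so that $R_y(x,y)=R_y(y,y)$ and
\begin{equation}\label{eq:sep}
q/p=\{I''(y)/I''(x)\}^{1/3}=t'(y)/t'(x)\qquad(x,y\in J).
\end{equation}

\emph{Step 3: the graph of $I$ is a conic.} After a translation, and after subtracting an affine function from $I$, we may assume in this step that $0\in J$ and $I(0)=I'(0)=0$. Let $k=I''(0)$. For $x=0<y$, equation \eqref{eq:sep} reads $I^3I''=k(yI'-I)^3$. In the variables $u=y/I$ and $v=1/I$ this is $d^2v/du^2=k$. Hence, for some constants $k_0,k_1$,
\[
I=\tfrac12ky^2+k_1yI+k_0I^2 .
\]
Put $Z=1-k_1y-2k_0I$. Differentiation gives $ZI'=ky+k_1I$, whence $Z(yI'-I)=I$ and $I''=k/Z^3$. Also $Z^2=(1-k_1y)^2-2kk_0y^2$. This proves (i) for $y>0$, and on $J$ by analyticity.

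By \eqref{eq:sep}, $t(x)+t(y)$ is constant along the level curve $\beta=I'(b(\eta))$. This curve ends at $x=y=b(\eta)$, which completes the proof of (ii).

\emph{Step 4: the density.} Put $M=L-\frac13\log I''$. By \eqref{eq:fe} and \eqref{eq:sep}, $M(y)-M(x)+E(\beta)(y-x)=0$. The two partial derivatives of this identity give
\[
M'(x)=-E(\beta)+pE'(\beta),\qquad M'(y)=-E(\beta)-qE'(\beta).
\]
Differentiating the first equation in $y$ gives $p\beta_yE''(\beta)=0$. Since $U\times W$ was arbitrary, $E(\beta)=c\beta-d$ throughout its domain, with $c>0$. Then $M'=d-cI'$ on $U$ and on $W$, which is (iii).
\end{proof}

Suppose that every finite endpoint of $J$ is a double zero of $Q$. Then either $J=\RR$ and $Q$ is constant or has no real zero, or $J$ is a half-line and $Q$ is a square. After an affine change of $x$, and up to an affine term in $I$, the pair $(J,I)$ is therefore one of
\begin{equation}\label{eq:three}
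(\RR,\ kx^2),\qquad\big((0,\infty),\ k/x\big),\qquad\big(\RR,\ k\sqrt{1+x^2}\big),\qquad k>0 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:1}]
The laws of $\mle$ form a continuous steep family with variance function $V/n$, so we may take $n=1$. By Lemma \ref{lem:1}, $I''=Q^{-3/2}$. If a finite endpoint $a$ of $J$ were not a double zero of $Q$, then $I''(x)=O(|x-a|^{-3/2})$ and $I$ would be bounded near $a$, contrary to \eqref{eq:blow}. So one of the cases \eqref{eq:three} holds.

In the first case $V$ is constant and the family is normal. In the other two, $V$ is the variance function of an inverse Gaussian or of a normal inverse Gaussian family \citep{BN97}. Up to a factor $e^{c_0+c_1x}$, the density is then
\[
x^{-3/2}e^{-k/x}\qquad\text{or}\qquad(1+x^2)^{-1/2}K_1\big(k\sqrt{1+x^2}\big),
\]
where $K_1$ is the modified Bessel function, with $K_1(z)\sim(\pi/2z)^{1/2}e^{-z}$ as $z\to\infty$. In both cases $M=\log h-\frac13\log I''$ is analytic on $J$ and equals $c_2x-\frac12\log x+O(1)$ as $x\to\infty$. By Lemma \ref{lem:1}(iii), $M$ is a linear combination of $1$, $x$ and $I$ on some interval, and hence on $J$. Such a combination has no logarithmic term, a contradiction.
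\end{proof}

Once the deviance is not tied to the model, all three cases \eqref{eq:three} occur.

\begin{theorem}\label{thm:2}
Let $X$ be one observation from a continuous exponential family, and let $D$ be a deviance. The median bias corrected curve is tail-symmetric at all levels, for all $\eta$ in some open interval, if and only if one of the following holds for some $c>0$:
\[
\begin{array}{llll}
\text{\rm(a)}&J=\RR,&I(x)=x^2,&h(x)=e^{-cx^2};\\[2pt]
\text{\rm(b)}&J=(0,\infty),&I(x)=1/x,&h(x)=x^{-1}e^{-c/x};\\[2pt]
\text{\rm(c)}&J=\RR,&I(x)=\sqrt{1+x^2},&h(x)=(1+x^2)^{-1/2}e^{-c\sqrt{1+x^2}}.
\end{array}
\]
The list is up to an affine change of $x$, a positive factor and an affine term in $I$, and a factor $e^{c_0+c_1x}$ in $h$. In these cases the curve is tail-symmetric at every $(\eta,\alpha)$.
\end{theorem}

\begin{proof}
Assume tail symmetry. Letting $\alpha\to0$ in Lemma \ref{lem:1}(ii) shows that the interval $t(J)$ is symmetric about $t(b(\eta))$. Since $b$ is not constant, $t(J)=\RR$. As $t'=Q^{-1/2}$, each finite endpoint of $J$ is a double zero of $Q$, and \eqref{eq:three} holds. Every point of $J$ is one of the two quantiles for some $(\eta,\alpha)$, so Lemma \ref{lem:1}(iii) gives $h$ on all of $J$.

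Conversely, substitute $x=z$, $x=e^z$ and $x=\sinh z$ in the three cases. Define $b$ by $cI'(b)=\eta$, and let $z_b$ be the value of $z$ at $x=b$. The density of $z$ is proportional to $\exp\{-cD(x,b)/2\}$. The function $D(x,b)$ is a multiple of $(z-z_b)^2$ in case (a), and of $\cosh(z-z_b)-1$ in cases (b) and (c). So both the law and the deviance are invariant under reflection about $z_b$. It follows that $b$ is the median and that \eqref{eq:chord} holds at every level.
\end{proof}

Case (b) is the harmonic law of \citet{Hal41} with the inverse Gaussian deviance, and case (c) is the hyperbola distribution of \citet{BN78} with the normal inverse Gaussian deviance. The correction is not void here. In case (b) the median is $b=(-c/\eta)^{1/2}$, while the mean is $bK_1(2c/b)/K_0(2c/b)>b$. By \eqref{eq:chord}, the quasi-likelihood curve for the mean is tail-symmetric at no level before the correction, and at every level after it.

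\section{Order of tail symmetry}\label{sec:4}

\textit{4.1 The leading error term.}\quad
We return to the log-likelihood ratio of a continuous steep family, with $b(\theta)$ the median of $\mle$. Let
\[
r=\sign(\mle-b(\theta))\,w(b(\theta))^{1/2},\qquad
\delta_n(\theta)=\sup_{\mle\in J}|H^*(\theta)-C(\theta)| .
\]
Equivalently, $\delta_n(\theta)$ is the largest deviation, over all $\alpha$, of a one-sided error probability from $\alpha/2$. With $\rho_j=\psi^{(j)}/(\psi'')^{j/2}$ the standardized cumulants of one observation, define
\begin{equation}\label{eq:Delta}
\Delta=\frac{81V^2V'''-126VV'V''+61V'^3}{1620\,V^{3/2}}
=\frac{81\rho_5-450\rho_3\rho_4+430\rho_3^3}{1620}.
\end{equation}

\begin{theorem}\label{thm:3}
In a continuous steep exponential family, for fixed $\theta$ and uniformly over all samples,
\[
H^*(\theta)-C(\theta)=n^{-3/2}\Delta(\theta)\,r^2\phi(r)+O(n^{-5/2}).
\]
In particular $n^{3/2}\delta_n(\theta)\to e^{-1}(2/\pi)^{1/2}|\Delta(\theta)|$.
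\end{theorem}

The proof is in the Appendix. The difference $H^*-C$ is an integral of the odd part of the density of $r$. Centring at the median ties the linear term of this odd part to the higher ones, and $-\Delta$ is the coefficient of the cubic term.

For the gamma family with shape $k$ we get $\Delta=-4/(405k^{3/2})$. The normal variance example of \citet{DS18} has $k=1/2$ and $n=10$, so the leading term is at most $2.6\times10^{-4}$ in absolute value. The close agreement seen there reflects a small constant, not a higher order.

\medskip
\noindent\textit{4.2 Fifth-order families.}\quad
Call $V$ \emph{similar} to $V_0$ if $V(\theta)=c_1V_0(c_2\theta+c_3)$ with $c_1>0$ and $c_2\ne0$. This corresponds to affine transformations and convolution powers. Put
\[
e_\pm=\frac{23\pm\sqrt{41}}{18},\qquad
\kappa=\frac2{2-e_+}=\frac{117+9\sqrt{41}}{32}\approx5.457,
\]
and consider the two functions
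\begin{itemize}
\item[(T)] $V(\theta)=\theta^\kappa$ on $(0,\infty)$;
\item[(S)] the nonconstant analytic solution on $\RR$ of $V'^2=V^{e_+}-V^{e_-}$ with $V(0)=1$.
\end{itemize}

\begin{theorem}\label{thm:4}
For a continuous steep exponential family that is not normal, the following are equivalent:
\begin{itemize}
\item[(i)] $\delta_n(\theta)=o(n^{-3/2})$ for all $\theta$ in a set with an accumulation point in $J$;
\item[(ii)] $\delta_n(\theta)=O(n^{-5/2})$ for all $\theta\in J$;
\item[(iii)] $V$ is similar to {\rm(T)} or to {\rm(S)}.
\end{itemize}
Every function in {\rm(iii)} is the variance function of a continuous steep family, and none of these families is regular. In each of them $\liminf_n n^{5/2}\delta_n(\theta)>0$ whenever $V'(\theta)\neq0$, which excludes at most one value of $\theta$.
\end{theorem}

The proof is in the Appendix. The theorem shows that the order $n^{-3/2}$ of \citet{DS18} is sharp in every non-normal regular continuous family, except at isolated parameter values. It also shows that an error $o(n^{-5/2})$ on an interval of parameter values already forces normality. Type (T) is the Tweedie family generated by the positive stable law of index $(\kappa-2)/(\kappa-1)\approx0.776$. Type (S) is generated by a symmetric infinitely divisible law, which is constructed in Lemma \ref{lem:4}.

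\section{Discussion}\label{sec:5}

In continuous steep exponential families, median bias correction has only three possible accuracies: third order, fifth order, and exactness. Neither the gamma nor the inverse Gaussian family is exceptional, in contrast with the characterizations recalled in Section \ref{sec:1}. Our proof of Theorem \ref{thm:1} needs an interval of levels. We do not know whether a single level would suffice. The analogous question at level zero for the uncorrected curve, whether equality of mean and median forces normality, was raised by \citet{LMP18} and is not addressed here.

Third order is also sharp in the normal transformation example of \citet[Section 3]{DS18}, where the acceleration $a$ is of order $n^{-1/2}$. There the corrected ratio is
\[
x^2+2ax-2\log(1+ax)=(1+a^2)x^2-\tfrac23a^3x^3+O(a^4),\qquad x=z/(1-a^2),
\]
with $z$ the standard normal pivot. For fixed $z>0$ it takes the same value at $-z+\frac23a^3z^2+O(a^4)$. Hence $H^*-C=\frac13a^3z^2\phi(z)+O(a^4)$, which has the same shape as in Theorem \ref{thm:3}.

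\citet[Section 5]{DS18} propose to handle nuisance parameters by correcting the profile likelihood conditionally. Theorem \ref{thm:2} tells when this is exact. Take a steep family with canonical parameter $(\eta,\lambda)$, canonical statistic $(X,Z)$ and Legendre transform $I(x,z)$, where $\eta$ is the scalar of interest. The profile log-likelihood ratio is
\[
2\Big[I(x,z)-\eta x-\inf_{x'}\{I(x',z)-\eta x'\}\Big],
\]
which is the deviance generated by $I(\cdot,z)$. The law of $X$ given $Z=z$ is a one-parameter exponential family. Suppose that it is continuous and that its support is the whole section of the convex support. Then conditional tail symmetry at all levels holds if and only if $I(\cdot,z)$ and the conditional density form one of the pairs (a), (b), (c).

\medskip
\noindent\textit{Example.}\quad
Let $X$ be inverse Gaussian and let $Z$, given $X$, be normal with variance $1/X$. The family generated by this law has density proportional to
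\[
x^{-1}\exp(-1/x-xz^2/2+\eta x+\lambda z),\qquad x>0,\ z\in\RR .
\]
At $z=0$ the likelihood is maximized over $\lambda$ at $\lambda=0$, by symmetry, and $I(x,0)=1/x$ up to a constant. The conditional density of $X$ is that of case (b). So a genuine profile likelihood can be exactly tail-symmetric in a non-normal model, at least for one value of the conditioning statistic.

\section*{Appendix}

Let $\xi(s,m)$ be the solution $x$ of $\sign(x-m)D(x,m)^{1/2}=s$. It is analytic in $(s,m)$ near $s=0$, with $\xi_s(0,m)=V(m)^{1/2}$. Put $\lambda(m)=V'(m)/\{6V(m)\}$, and let $\Lambda(s,m)$ be the odd part, in $s$, of
\[
\log\xi_s-\tfrac12\log V(\xi)+\lambda(m)\xi .
\]
Lemma \ref{lem:3} below shows that $\Lambda(s,m)=-\Delta(m)s^3+\Gamma(m)s^5+O(s^7)$ for an analytic function $\Gamma$.

\begin{proof}[Proof of Theorem \ref{thm:3}]
Write $b=b(\theta)$, and let $r_n$ be the random variable whose observed value is $r$. Since $r_n$ has median zero, \eqref{eq:cc} gives
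\[
H^*(\theta)-C(\theta)=\varepsilon_n(r):=\tfrac12\big\{\Prob(0<r_n\le|r|)-\Prob(-|r|\le r_n<0)\big\},
\]
and $\varepsilon_n(\infty)=0$. By the Berry--Esseen theorem $b-\theta=O(n^{-1})$, so $\lambda_n=n\{I'(\theta)-I'(b)\}$ is bounded. We have
\[
nD(x,\theta)=nD(x,b)-2\lambda_n(x-b)+nD(b,\theta).
\]
Fix a small $s_0>0$. By Lemma \ref{lem:2}, up to $O(n^{-3})$ in total variation, $r_n$ has density $\phi(z)\exp\Psi_n(z/\sqrt n)$ on $|z|\le s_0\sqrt n$. Here, with $\xi=\xi(s,b)$,
\[
\Psi_n(s)=\log\xi_s-\tfrac12\log V(\xi)+\lambda_n(\xi-b)-\tfrac n2D(b,\theta)
+\log\Big\{1+\frac{k_1(\xi)}n+\frac{k_2(\xi)}{n^2}\Big\}.
\]
Each derivative of $\Psi_n$ is bounded on $|s|\le s_0$, uniformly for large $n$, and $\Psi_n(0)=O(n^{-1})$. So the odd part of $\exp\Psi_n$ is
\[
\exp(\Psi_n^{\rm even})\sinh(\Psi_n^{\rm odd})=\Psi_n^{\rm odd}(s)\{1+O(n^{-1}+s^2)\}.
\]
Write $\Psi_n^{\rm odd}(z/\sqrt n)=a_1z+a_3z^3+a_5z^5+O(n^{-7/2}|z|^7)$, where $a_j=O(n^{-j/2})$. Uniformly in $r$,
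\[
\varepsilon_n(r)=\int_0^{|r|}(a_1z+a_3z^3+a_5z^5)\phi(z)\,dz+O\Big(\frac{|a_1|+|a_3|}n+n^{-3}\Big).
\]
The condition $\varepsilon_n(\infty)=0$ gives $a_1=-2a_3-8a_5+O(|a_3|/n+n^{-3})$. Substituting and integrating,
\begin{equation}\label{eq:eps}
\varepsilon_n(r)=-\{a_3r^2+a_5(r^4+4r^2)\}\phi(r)+O\big(|a_3|/n+n^{-3}\big).
\end{equation}

It remains to identify $a_3$ and $a_5$. The Taylor coefficients of $\Psi_n^{\rm odd}$ differ by $O(n^{-1})$ from those of $\Lambda(s,b)+\{\lambda_n-\lambda(b)\}\xi^{\rm odd}$. The linear coefficient of $\Psi_n^{\rm odd}$ is $\sqrt n\,a_1=O(n^{-1})$, and $\Lambda$ has no linear term. Hence $\lambda_n-\lambda(b)=O(n^{-1})$ and
\begin{equation}\label{eq:a35}
a_3=-n^{-3/2}\{\Delta(\theta)+O(n^{-1})\},\qquad a_5=n^{-5/2}\{\Gamma(\theta)+O(n^{-1})\}.
\end{equation}
The expansion follows from \eqref{eq:eps} and \eqref{eq:a35}. The limit of $n^{3/2}\delta_n$ follows because $r^2\phi(r)$ is largest at $r^2=2$.
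\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:4}]
Since $\Delta$ is analytic, Theorem \ref{thm:3} shows that (i) and (ii) are each equivalent to $\Delta\equiv0$. On an interval where $V'\neq0$, write $V'^2=Y(V)$. Then $\Delta=0$ becomes the Euler equation
\[
81v^2Y''(v)-126vY'(v)+122Y(v)=0,
\]
whose exponents are $e_\pm$. By analyticity, $\Delta\equiv0$ is therefore equivalent to
\begin{equation}\label{eq:Y}
V'^2=Y(V)=AV^{e_+}+BV^{e_-}\quad\text{on }J,\qquad(A,B)\ne(0,0).
\end{equation}
Every function in (iii) satisfies \eqref{eq:Y}. For the converse, assume \eqref{eq:Y} and let $v_0=\inf V$.

Suppose $v_0=0$, so that $B\ge0$. If $B>0$, the slope of $V^{1-e_-/2}$ is bounded away from zero where $V$ is small. Starting at such a point and moving in the direction in which $V$ decreases, we must reach a finite endpoint $\theta_1$ of $J$, with $V^{1-e_-/2}\ge c|\theta-\theta_1|$ on the way. Since $e_-<1$, this gives $I''=O(|\theta-\theta_1|^{-k})$ with $k=2/(2-e_-)<2$. Then $I$ is bounded near $\theta_1$, contrary to \eqref{eq:blow}. Hence $B=0$ and $V=c|\theta-\theta_1|^\kappa$ for some $\theta_1$. By \eqref{eq:blow} again, $J$ is a whole half-line ending at $\theta_1$. This is type (T).

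Suppose $v_0>0$. Then $I''$ is bounded, and $J=\RR$ by \eqref{eq:blow}. The function $Y$ has at most one positive zero, which is simple, so $Y(v)\ge c(v-v_0)$ for $v$ slightly above $v_0$. The slope of $(V-v_0)^{1/2}$ is thus bounded away from zero where this function is small and positive, and it must vanish at some point. There $V'=0$, so $Y(v_0)=0$ and $A>0>B$. Rescaling gives the equation of (S). A nonconstant analytic solution satisfies $2V''=Y'(V)$ with $V(0)=1$ and $V'(0)=0$, so it is unique.

Type (T) is the variance function of the continuous steep family generated by a positive stable law \citep{BE86}. Lemma \ref{lem:4} gives a continuous steep family with variance function similar to (S). Both laws are infinitely divisible, and their convolution powers again generate continuous steep families, so every similar function occurs. For both types $V(\theta)$ is of order $\theta^\kappa$ as $\theta\to\infty$, with $\kappa>2$. Hence $\eta=\int d\theta/V$ and $\psi=\int\theta\,d\theta/V$ have finite limits. By Fatou's lemma the natural parameter space contains an endpoint, and the family is not regular.

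Finally, when $\Delta\equiv0$, equations \eqref{eq:eps} and \eqref{eq:a35} give
\[
n^{5/2}\varepsilon_n(r)=-\{\Gamma(\theta)r^4+d_nr^2\}\phi(r)+O(n^{-1/2})
\]
for some numbers $d_n$. If $V'(\theta)\ne0$ then $\Gamma(\theta)\neq0$, by Lemma \ref{lem:3}. The expression in braces cannot then be small at both $r=1$ and $r=2$, which proves the lower bound.
\end{proof}

The next lemma is the saddlepoint expansion of \citet{Dan54}, in a form that does not require a bounded density.

\begin{lemma}\label{lem:2}
Let $J_0\subset J$ be a compact neighbourhood of $\theta$. There are analytic functions $k_1,k_2$ such that the law of $\mle$ is within $O(n^{-3})$, in total variation, of the measure on $J_0$ with density
\[
\Big\{\frac n{2\pi V(x)}\Big\}^{1/2}e^{-nD(x,\theta)/2}\Big\{1+\frac{k_1(x)}n+\frac{k_2(x)}{n^2}\Big\}.
\]
\end{lemma}

\begin{proof}
The mass outside $J_0$ is exponentially small by Chernoff's bound. Take $h$ to be the density at $\theta$, and split it as $h_1+h_2$ with $h_1=\min(h,1)1_{J_0}$. Let $\mathcal L,\mathcal L_1,\mathcal L_2$ be the Laplace transforms of $h,h_1,h_2$. In the binomial expansion of the convolution $h^{*n}$, the terms with fewer than two factors $h_1$ have exponentially small mass. The remaining terms have transform
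\[
\mathcal L^n-\mathcal L_2^n-n\mathcal L_1\mathcal L_2^{n-1},
\]
whose modulus is at most $n^2|\mathcal L_1|^2\max(|\mathcal L|,|\mathcal L_2|)^{n-2}$ by Taylor's formula.

Invert this transform along the line $\operatorname{Re}z=I'(x)$, and fix a small $\epsilon>0$. Uniformly in $x\in J_0$, the function $\mathcal L_1$ is square integrable on the line, and there is $\varrho<1$ such that $|\mathcal L_2(z)|\le\varrho\mathcal L(I'(x))$ on the whole line and $|\mathcal L(z)|\le\varrho\mathcal L(I'(x))$ for $|\operatorname{Im}z|\ge\epsilon$. The last bound uses the Riemann--Lebesgue lemma. Up to an exponentially small relative error, the inversion integral is therefore that of $\mathcal L^n$ over $|\operatorname{Im}z|<\epsilon$. Laplace's method applied to this integral gives the usual saddlepoint series, uniformly on $J_0$. Its coefficients are polynomials in the standardized cumulants at mean $x$.
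\end{proof}

\begin{lemma}\label{lem:3}
We have $\Lambda(s,m)=-\Delta(m)s^3+\Gamma(m)s^5+O(s^7)$ with $\Gamma$ analytic. If $\Delta\equiv0$, then $\Gamma(m)\ne0$ whenever $V'(m)\neq0$.
\end{lemma}

\begin{proof}
Let $s>0$, $x=\xi(-s,m)$ and $y=\xi(s,m)$, so that $\beta(x,y)=I'(m)$. Then $\xi_s(s,m)=s/q$ and $\xi_s(-s,m)=s/p$, whence
\begin{equation}\label{eq:Lam}
2\Lambda=-\log(q/p)-\tfrac12\log\{V(y)/V(x)\}+\lambda(m)(y-x).
\end{equation}

Parametrize the graph $\gamma=(x,I(x))$ by affine arc length. Dots and bracketed superscripts denote derivatives in $t$, and $[\cdot,\cdot]$ is the determinant. Put $u=\dot x=V^{1/3}$ and $\omega=\dot u/u$, so that $\lambda=\omega/(2u)$. The vectors $T=\dot\gamma$ and $N=\ddot\gamma$ satisfy $[T,N]=1$. Therefore $\dot N=KT$, and the first coordinate shows that $K=\dot\omega+\omega^2$. Further differentiation gives
\begin{gather*}
\gamma^{(4)}=\dot KT+KN,\qquad\gamma^{(5)}=(\ddot K+K^2)T+2\dot KN,\\
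\gamma^{(6)}=(K^{(3)}+4K\dot K)T+(3\ddot K+K^2)N,
\end{gather*}
and the $N$-component of $\gamma^{(7)}$ is $P=4K^{(3)}+6K\dot K$.

Let $x$ and $y$ correspond to $t-\tau$ and $t+\tau$. Subscripts $\mp$ denote values at these two points, and all coefficients below are evaluated at $t$. Define
\[
\mathbf d=\frac{\gamma_+-\gamma_-}{2\tau},\qquad
\mathbf e=\frac{\dot\gamma_++\dot\gamma_-}2,\qquad
\mathbf o=\frac{\dot\gamma_+-\dot\gamma_-}2 .
\]
Since $\mathbf d$ is parallel to $(1,\beta)$ and $\dot\gamma=u\,(1,I')$, we have $u_+q/(u_-p)=[\mathbf d,\mathbf o+\mathbf e]/[\mathbf d,\mathbf o-\mathbf e]$. So \eqref{eq:Lam} becomes
\begin{equation}\label{eq:Lam2}
\Lambda=-\artanh\frac{[\mathbf d,\mathbf e]}{[\mathbf d,\mathbf o]}-\frac14\log\frac{u_+}{u_-}+\lambda(m)\frac{y-x}2 .
\end{equation}
Taylor's formula gives
\begin{align*}
\mathbf d&=\{1+K\tau^2/6+O(\tau^4)\}T+\{\dot K\tau^4/60+P\tau^6/5040+O(\tau^8)\}N,\\
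\mathbf e&=\{1+K\tau^2/2+O(\tau^4)\}T+\{\dot K\tau^4/12+P\tau^6/720+O(\tau^8)\}N,\\
\mathbf o&=O(\tau^3)T+\{\tau+K\tau^3/6+O(\tau^5)\}N .
\end{align*}
The tangent at $m$ is parallel to $\mathbf d$, so $t(m)=t+\dot K\tau^4/60+O(\tau^6)$. The ingredients of \eqref{eq:Lam2} are therefore
\begin{align*}
\artanh\frac{[\mathbf d,\mathbf e]}{[\mathbf d,\mathbf o]}&=\frac{\dot K}{15}\tau^3+\frac{K^{(3)}-2K\dot K}{210}\tau^5+O(\tau^7),\\
\frac14\log\frac{u_+}{u_-}&=\frac\omega2\tau+\frac{\ddot\omega}{12}\tau^3+\frac{\omega^{(4)}}{240}\tau^5+O(\tau^7),\\
u\,\lambda(m)&=\frac\omega2+\frac{(\dot\omega-\omega^2)\dot K}{120}\tau^4+O(\tau^6),\\
\frac{y-x}{2u}&=\tau+\frac K6\tau^3+\frac{\ddot K+K^2+2\omega\dot K}{120}\tau^5+O(\tau^7).
\end{align*}
Hence $\Lambda=A_3\tau^3+A_5\tau^5+O(\tau^7)$, where
\begin{align*}
A_3&=\frac{\omega K-\ddot\omega}{12}-\frac{\dot K}{15}=-\frac{9\ddot\omega+3\omega\dot\omega-5\omega^3}{60},\\
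A_5&=\frac{\omega(\ddot K+K^2)+2\dot\omega\dot K-\omega^{(4)}}{240}-\frac{K^{(3)}-2K\dot K}{210}.
\end{align*}
In terms of the variance function,
\begin{gather*}
\omega=\tfrac13V^{-2/3}V',\qquad\dot\omega=\tfrac13V^{-1/3}V''-\tfrac29V^{-4/3}V'^2,\\
\ddot\omega=\tfrac13V'''-\tfrac59V^{-1}V'V''+\tfrac8{27}V^{-2}V'^3,
\end{gather*}
so $V^{1/2}A_3=-\Delta$. Since $\tau=V(m)^{1/6}s+O(s^3)$ and $t=t(m)+O(s^4)$, the first assertion follows.

Now let $\Delta\equiv0$. Then $A_3\equiv0$ and $\Gamma=V^{5/6}A_5$. With $z=3\dot\omega$, the equation $A_3=0$ reads $3\dot z=\omega(5\omega^2-z)$. Repeated differentiation gives
\begin{gather*}
3K=z+3\omega^2,\qquad9\dot K=5\omega(z+\omega^2),\qquad27\ddot K=5z^2+10z\omega^2+25\omega^4,\\
81K^{(3)}=\omega(10z^2+140z\omega^2+50\omega^4),\\
81\omega^{(4)}=\omega(34z^2-46z\omega^2+80\omega^4).
\end{gather*}
Substituting,
\begin{align*}
A_5&=\frac\omega{81}\Big\{\frac{20z^2+160z\omega^2+76\omega^4}{240}+\frac{20z^2-20z\omega^2+40\omega^4}{210}\Big\}\\
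&=\frac{\omega\{(5z+8\omega^2)^2+7\omega^4\}}{11340}.
\end{align*}
This vanishes only where $\omega=0$, that is, where $V'=0$.
\end{proof}

The last lemma constructs the family (S). It uses Pick functions in the way that is standard for generalized gamma convolutions \citep{Bon92}.

\begin{lemma}\label{lem:4}
Let $\nu=e_+-e_-=\sqrt{41}/9$. There is a symmetric infinitely divisible law, with an exponentially decaying characteristic function, that generates a continuous steep family on $\RR$ whose variance function is nonconstant and satisfies $V(0)=1$ and $V'^2=\nu^{-2}(V^{e_+}-V^{e_-})$.
\end{lemma}

\begin{proof}
Put $a=e_-/(2\nu)\approx0.648$ and $a'=1/\nu-a\approx0.758$. Both lie in $(\frac12,1)$. On the upper half-plane, with principal branches, consider the Schwarz--Christoffel maps
\[
f_1(\zeta)=\int_1^\zeta z^{-a-1}(z-1)^{-1/2}dz,\qquad
f_2(\zeta)=\int_1^\zeta z^{a'-1}(z-1)^{-1/2}dz .
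\]
The map $f_1$ sends $(0,1)$ onto the positive imaginary axis, $(1,\infty)$ onto a bounded interval $(0,\eta_0)$, and $(-\infty,0)$ onto the ray from $\eta_0$ with argument $-\pi(a-\frac12)$. It maps the half-plane conformally onto the unbounded triangle with these sides, which \emph{contains} the open first quadrant. The map $f_2$ sends $(0,1)$ onto a bounded segment $(0,i\theta_0)$ with $\theta_0>0$, $(1,\infty)$ onto the positive real axis, and $(-\infty,0)$ onto the ray from $i\theta_0$ with argument $\pi(a'-\frac12)$. Its image triangle is \emph{contained in} the first quadrant.

Thus $\mu=f_2\circ f_1^{-1}$ maps the first quadrant into itself. Its continuous extension maps the positive imaginary axis onto $(0,i\theta_0)$, and $[0,\eta_0)$ onto $[0,\infty)$. By reflection in the two axes, $\mu$ extends to an odd holomorphic function on $(\mathbb C\setminus\RR)\cup(-\eta_0,\eta_0)$ that maps the upper half-plane into itself. The Nevanlinna representation of such a function is
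\[
\mu(\eta)=c_0\eta+\int_{[\eta_0,\infty)}\frac{2\eta}{s^2-\eta^2}\,\sigma(ds),
\]
with $c_0\ge0$ and a positive measure $\sigma$ such that $\int s^{-2}\sigma(ds)<\infty$. A primitive of $\mu$ is
\[
\psi(\eta)=\tfrac12c_0\eta^2-\int\log(1-\eta^2/s^2)\,\sigma(ds).
\]
Now $-\log(1-\eta^2/s^2)$ is the cumulant function of a Laplace law, which is symmetric and infinitely divisible. By L\'evy's continuity theorem, $\psi$ is also the cumulant function of a symmetric infinitely divisible law.

As $v\to\infty$ we have $d\psi(iv)/dv=i\mu(iv)\to-\theta_0$, so the characteristic function decays exponentially. The law therefore has an analytic density, and its support is $\RR$. The family is steep because $\psi'=\mu$ maps $(-\eta_0,\eta_0)$ onto $\RR$. For $\zeta>1$ the parameter $\eta=f_1(\zeta)$ has mean $\theta=f_2(\zeta)$, and
\[
V=\frac{f_2'(\zeta)}{f_1'(\zeta)}=\zeta^{1/\nu},\qquad
\frac{dV}{d\theta}=\nu^{-1}\zeta^{a}(\zeta-1)^{1/2}.
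\]
This gives $V(0)=1$ and the stated equation for $\theta>0$, and by symmetry for all $\theta$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Ax(1971)]{Ax71}
Ax, J. (1971). On Schanuel's conjectures. \emph{Ann. of Math.} 93, 252--268.

\bibitem[Bar-Lev et al.(2002)]{BBL02}
Bar-Lev, S.K., Bshouty, D. and Letac, G. (2002). Normal, gamma and inverse-Gaussian are the only NEFs where the bilateral UMPU and GLR tests coincide. \emph{Ann. Statist.} 30, 1524--1534.

\bibitem[Bar-Lev and Enis(1986)]{BE86}
Bar-Lev, S.K. and Enis, P. (1986). Reproducibility and natural exponential families with power variance functions. \emph{Ann. Statist.} 14, 1507--1522.

\bibitem[Bar-Lev and Hoessly(2026)]{BH26}
Bar-Lev, S.K. and Hoessly, L. (2026). Exact two-sided $p$-values in natural exponential families: coincidence, non-uniqueness, and sample-size stability. arXiv:2608.28221.

\bibitem[Barndorff-Nielsen(1978)]{BN78}
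Barndorff-Nielsen, O.E. (1978). Hyperbolic distributions and distributions on hyperbolae. \emph{Scand. J. Statist.} 5, 151--157.

\bibitem[Barndorff-Nielsen(1997)]{BN97}
Barndorff-Nielsen, O.E. (1997). Normal inverse Gaussian distributions and stochastic volatility modelling. \emph{Scand. J. Statist.} 24, 1--13.

\bibitem[Birnbaum(1961)]{Bir61}
Birnbaum, A. (1961). Confidence curves: an omnibus technique for estimation and testing statistical hypotheses. \emph{J. Amer. Statist. Assoc.} 56, 246--249.

\bibitem[Bl{\ae}sild and Jensen(1985)]{BJ85}
Bl{\ae}sild, P. and Jensen, J.L. (1985). Saddlepoint formulas for reproductive exponential models. \emph{Scand. J. Statist.} 12, 193--202.

\bibitem[Blaschke(1923)]{Bla23}
Blaschke, W. (1923). \emph{Vorlesungen \"uber Differentialgeometrie II: Affine Differentialgeometrie}. Springer, Berlin.

\bibitem[Bondesson(1992)]{Bon92}
Bondesson, L. (1992). \emph{Generalized Gamma Convolutions and Related Classes of Distributions and Densities}. Springer, New York.

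\bibitem[Daniels(1954)]{Dan54}
Daniels, H.E. (1954). Saddlepoint approximations in statistics. \emph{Ann. Math. Statist.} 25, 631--650.

\bibitem[Daniels(1980)]{Dan80}
Daniels, H.E. (1980). Exact saddlepoint approximations. \emph{Biometrika} 67, 59--63.

\bibitem[De Blasi and Schweder(2018)]{DS18}
De Blasi, P. and Schweder, T. (2018). Confidence distributions from likelihoods by median bias correction. \emph{J. Statist. Plann. Inference} 195, 35--46. arXiv:1607.05136.

\bibitem[Halphen(1941)]{Hal41}
Halphen, E. (1941). Sur un nouveau type de courbe de fr\'equence. \emph{C. R. Acad. Sci. Paris} 213, 633--635.

\bibitem[Letac et al.(2018)]{LMP18}
Letac, G., Mattner, L. and Piccioni, M. (2018). The median of an exponential family and the normal law. \emph{Statist. Probab. Lett.} 133, 38--41. arXiv:1708.03789.

\bibitem[Schweder(2007)]{Sch07}
Schweder, T. (2007). Confidence nets for curves. In V. Nair (ed.), \emph{Advances in Statistical Modeling and Inference}, 593--609. World Scientific.

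\bibitem[Schweder and Hjort(2016)]{Sch16}
Schweder, T. and Hjort, N.L. (2016). \emph{Confidence, Likelihood, Probability}. Cambridge University Press.

\end{thebibliography}

\end{document}
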